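\documentclass[preprint,12pt]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\AP}{\mathcal A}
\newcommand{\D}{\mathrm D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}
\begin{frontmatter}
\title{Polynomial tail control from an arbitrary Lipschitz concentration profile}
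\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We show that a tail profile for the Lipschitz observations of a Euclidean random vector controls its polynomial observations in every degree, without any functional inequality, independence or moment assumption.
For real polynomials we obtain the multilevel estimate of Lata\l a and Adamczak--Wolff, with the profile in place of the Gaussian deviation scale.
The bound is dimension free and carries additional factors that are logarithmic in the profile.
It extends to values in a finite-dimensional normed space, with a necessary logarithmic dependence on the distance of that space to a Hilbert space.
For independent blocks whose profiles have a finite moment of order equal to the degree, we deduce a comparison of expected shortfalls with chaoses in Gaussian scale mixtures.
The scales involve the logarithms of the block dimensions, and the constants do not depend on the number of blocks.
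\end{abstract}
\end{frontmatter}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

The calculus of Louart \cite{Louart} measures concentration by a tail
quantile bound of arbitrary shape. Let $X$ be a random vector in Euclidean
$\R^n$ and let $X'$ be an independent copy. We call a nonincreasing function
$q:(0,1)\to(0,\infty)$ a \emph{profile} of $X$ if, for every real
$1$-Lipschitz function $g$,
\begin{equation}\label{eq:profile}
 \forall u\in(0,1):\qquad \PP\bigl(|g(X)-g(X')|>q(u)\bigr)\leq u.
\end{equation}
With the tail quantile operator $\TT$ of that paper, this reads
$\TT[|g(X)-g(X')|]\leq q$. Power tails and discrete laws are allowed.
Profiles pass to images under maps with randomized Lipschitz controls,
such as feed-forward networks \cite[Theorem~3.6]{Louart}. They also give a
multilevel bound for products of scalar variables
\cite[Example~1.29]{Louart}, which resembles the classical bounds for
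polynomials of random vectors. We ask whether those vector bounds follow
from \eqref{eq:profile} alone.

The model is Lata\l a's theorem on Gaussian chaoses \cite{Latala}.
In the form given by Adamczak and Wolff \cite{AW}, it says that a real
polynomial $f$ of degree at most $d$ in a standard Gaussian vector $G$
deviates from its mean, at tail level $u$, by at most a constant times
\[
 \sum_{k=1}^d\sum_{J\in\mathcal P_k}
 r^{|J|}\,\|\E\D^kf(G)\|_J,\qquad r=\sqrt{\log(2/u)}.
\]
Here $\mathcal P_k$ is the set of partitions of $\{1,\ldots,k\}$.
The norms $\|\cdot\|_J$, recalled in Subsection~\ref{subsec:real}, range
from the Hilbert--Schmidt norm to the injective norm. Extensions to other
laws use Sobolev-type inequalities \cite{AW,ABW,BGS} or independent
coordinates \cite{AW,GSS,ButerusSambale}.

Under a concentration assumption alone, degree two was treated by Adamczak
\cite{Adamczak}, who needs only convex observations and remarks that other
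tail rates can be used. Earlier versions of \cite{Louart} contain a
heavy-tailed Hanson--Wright inequality, as well as higher-order bounds in
terms of the random operator norms of the derivatives. The quadratic argument
uses the convexity of the sets on which the gradient is small. From degree
three on, these sets need not be convex, so a gradient bound no longer makes
$f$ Lipschitz on them.

Our first result removes the restriction on the degree. Let $q$ be any
profile of $X$, let $0<u\leq1/100$, and put
\[
 \sigma=q(1/100),\qquad r=q(u),\qquad
 \lambda=\sigma\sqrt{\log(\mathrm er/\sigma)}.
\]
For a median $m$ of $f(X)$, Corollary~\ref{cor:multilevel} gives
\begin{equation}\label{eq:intro-main}
 \PP\Bigl(|f(X)-m|>C_d\sum_{k=1}^d\sum_{J\in\mathcal P_k}
        r^{|J|}\lambda^{k-|J|}M_J\Bigr)\leq u.
\end{equation}
The number $M_J$ is defined like $\|\E\D^kf(X)\|_J$, with medians in place
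of expectations, so no moment is needed. If $q\in L^d(0,1)$, expectations
may be used instead, with $\sigma=\|q\|_{L^d}$ and $r=\max\{q(u),\sigma\}$.
In \eqref{eq:intro-main}, each block of a partition costs one factor $q(u)$.
The remaining indices cost only the bulk scale $\sigma$, up to a logarithm.

The estimate comes from Theorem~\ref{thm:main}, which treats polynomials with
values in a finite-dimensional normed space $V$. It therefore covers finite
suprema of polynomials and norms of polynomial random matrices or tensors.
A logarithm of the distance from $V$ to a Hilbert space then appears, and it
is necessary (Example~\ref{ex:exponential}). The powers of $r$ are optimal as
well. If $q$ is at least as heavy as the Gaussian profile and $\sigma$ is of
order one, then for every polynomial and every fixed level, some law attains
\eqref{eq:intro-main} up to constants with $\lambda$ replaced by $1$
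(Proposition~\ref{prop:sharp}). We do not know whether the factor
$\sqrt{\log(\mathrm er/\sigma)}$ can be removed in general. It is absent
from the result of \cite{AW} under a logarithmic Sobolev inequality.

Our second result concerns independent blocks $X_i\in\R^{n_i}$,
$1\leq i\leq N$, with profiles $q_i\in L^d(0,1)$. Their joint law need not
have a profile independent of $N$: for random signs, Lipschitz fluctuations
can be of order $N^{1/4}$. This loss does not occur for polynomials. Let
$R$ multiply the $i$th block by
\[
 R_i=q_i(U_i)+\|q_i\|_{L^d}\sqrt{\log(2n_i)},
\]
where the $U_i$ are independent and uniform on $(0,1)$. Let $G_1,\ldots,G_d$
be standard Gaussian vectors, independent of each other and of $R$.
Theorem~\ref{thm:blocks} is a comparison for all convex functionals. For
expected shortfall, which is the Hardy transform $\HH$ of the tail quantile,
it gives
\[
 \HH\bigl(\TT[\|f(X)-\E f(X)\|]\bigr)
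 \leq C_d\sum_{k=1}^d
 \HH\bigl(\TT[\|(\E\D^kf(X))(RG_1,\ldots,RG_k)\|]\bigr).
\]
For scalar blocks this is a comparison of classical type
\cite{Kwapien,KW}. In degree one, the closest statements known to us assume
log-concavity \cite{EldanLehec} or subgaussian marginals \cite{vanHandel}.

Both results rest on a coupling. After a fixed fraction of the mass is
discarded, we find two nearly uncorrelated copies $Y,Y'$ of the remaining law
such that
\[
 Y+\tau G=Y'+\tau G',
\]
where the Gaussian vector on each side is independent of the copy on that
side. Polynomials have unbiased estimators under Gaussian noise, so this
identity can replace the rotation in Pisier's inequality \cite{Pisier}.

Several ingredients are borrowed. Deleting a maximal nonexpanding set is
standard in graph theory \cite{Krivelevich}. Our Markov chain is the proximal
sampler \cite{LST}; its relation to Poincar\'e inequalities is studied in
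\cite{KO}, and functional inequalities created by Gaussian smoothing are
studied in \cite{BGMZ,CCN}. Reading a reversible process in both directions
is the idea of Lyons and Zheng \cite{LyonsZheng}; see also \cite{NPSS}.
Running a chain for a time logarithmic in the distance to a Hilbert space
appears in the work of Naor \cite{Naor}. The iteration over derivatives
follows \cite{AW}.

\tableofcontents

\section{Concentration profiles and Gaussian couplings}\label{sec:coupling}

Throughout, $X$ has law $\mu$ and profile $q$, and
\[
 \sigma_0=q(1/100).
\]
The Euclidean norm is $|\cdot|$, and $S^t=\{x:\dist(x,S)<t\}$.
The letter $G$, with or without indices or primes, denotes a standard
Gaussian vector. The vectors $G_1,G_2,\ldots$ are mutually independent.
Constants $c,C,C_0,C_1,C_2$ are positive and universal, while $c_d,C_d$
depend only on $d$. Unnumbered constants may change from line to line.

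\subsection{An expanding core}

\begin{lemma}[Separation]\label{lem:separation}
For every nonempty Borel set $S$ and every $u\in(0,1)$,
\[
 2\mu(S)\,\mu\{x:\dist(x,S)>q(u)\}\leq u.
\]
\end{lemma}
\begin{proof}
Take $g=\dist(\cdot,S)$ in \eqref{eq:profile}. The events
$\{X\in S,\ g(X')>q(u)\}$ and $\{X'\in S,\ g(X)>q(u)\}$ are disjoint, and
each implies $|g(X)-g(X')|>q(u)$.
\end{proof}

At the single level $u=1/100$, this says nothing about small sets.
They can be made to expand by removing part of the space.

\begin{lemma}[Expanding core]\label{lem:core}
There is a bounded Borel set $\Omega$ with $\mu(\Omega)\geq17/20$ such that
$\nu=\mu(\,\cdot\mid\Omega)$ satisfies, for every Borel set $S$,
\begin{equation}\label{eq:expansion}
 \nu(S^{2\sigma_0})\geq\min\{2\nu(S),\,16/17\}.
\end{equation}
\end{lemma}
\begin{proof}
Choose a ball $K$ with $\mu(K)\geq19/20$ and write
$\Gamma(S)=S^{2\sigma_0}\cap K$. By Lemma~\ref{lem:separation},
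\begin{equation}\label{eq:largesets}
 \mu(S)\geq\tfrac1{10}\quad\Longrightarrow\quad
 \mu(S^{2\sigma_0})\geq\tfrac{19}{20}\ \text{ and }\
 \mu(\Gamma(S))\geq\tfrac9{10}.
\end{equation}
Call a Borel set $S\subseteq K$ \emph{poor} if $\mu(S)\leq1/5$ and
$\mu(\Gamma(S))\leq2\mu(S)$. By \eqref{eq:largesets}, poor sets have measure
less than $1/10$. Since $\Gamma$ commutes with unions, the union of an
increasing sequence of poor sets is poor.

Starting from $S_0=\varnothing$, choose a poor set $S_{j+1}\supseteq S_j$
whose measure is within $2^{-j}$ of the supremum over all such sets.
Then $S_*=\bigcup_jS_j$ is poor, and every poor set containing $S_*$ has the
same measure as $S_*$. Set $\Omega=K\setminus S_*$, so that
$\mu(\Omega)\geq17/20$.

It suffices to prove \eqref{eq:expansion} for $S\subseteq\Omega$ with
$\mu(S)>0$. If $\mu(S)\geq1/10$, then \eqref{eq:largesets} gives
$\nu(S^{2\sigma_0})\geq16/17$. Otherwise $S\cup S_*$ has measure at most
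$1/5$ and is not poor. Hence
\[
 \mu\bigl(\Gamma(S)\setminus\Gamma(S_*)\bigr)
 >2\mu(S\cup S_*)-2\mu(S_*)=2\mu(S).
\]
The set on the left is contained in $S^{2\sigma_0}\cap\Omega$.
\end{proof}

We fix such a measure $\nu$ and call it the \emph{core} of $\mu$.

\subsection{Gaussian resampling}

Let $s=20\sigma_0$ and let $\varphi$ be the density of $sG$. Define
\[
 \nu_z(dy)=\frac{\varphi(z-y)\,\nu(dy)}{(\varphi*\nu)(z)},\qquad
 P\phi(x)=\E\int\phi\,d\nu_{x+sG}.
\]
If $Y\sim\nu$ is independent of $G$ and $Z=Y+sG$, then $\nu_Z$ is the
conditional law of $Y$ given $Z$. Thus
\[
 \int\phi\,P\psi\,d\nu
 =\E\bigl[\E[\phi(Y)\mid Z]\,\E[\psi(Y)\mid Z]\bigr],
\]
and $P$ is a self-adjoint, positive semidefinite Markov operator on
$L^2(\nu)$.

We use the Cheeger inequality of Lawler and Sokal
\cite[Theorem~2.1]{LawlerSokal}. If a reversible Markov operator satisfies
$\int_SP\mathbf1_{S^c}\,d\nu\geq h\,\nu(S)\nu(S^c)$ for all measurable $S$,
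then its spectrum on centered functions lies below $1-h^2/8$.

\begin{lemma}[Spectral gap on the core]\label{lem:gap}
Every centered $\phi\in L^2(\nu)$ satisfies
$\|P\phi\|_{L^2(\nu)}\leq(1-10^{-5})\|\phi\|_{L^2(\nu)}$.
\end{lemma}
\begin{proof}
Let $a=\nu(S)\in(0,1/2]$ and $\psi=P\mathbf1_S$. The total variation
distance between the laws of $x+sG$ and $x'+sG$ is at most $|x-x'|/(2s)$.
Hence $|\psi(x)-\psi(x')|\leq1/20$ whenever $|x-x'|<2\sigma_0$.

Suppose that $\int_S(1-\psi)\,d\nu\leq a/100$. By Markov's inequality, the
set $S\cap\{\psi\geq0.9\}$ has $\nu$-measure at least $0.9a$.
By \eqref{eq:expansion}, its $2\sigma_0$-neighborhood has $\nu$-measure at
least $1.8a$, and $\psi\geq0.85$ there. This gives the contradiction
\[
 a=\int\psi\,d\nu\geq0.85\cdot1.8\,a>a.
\]
The quantity $\int_SP\mathbf1_{S^c}\,d\nu$ is unchanged when $S$ is replaced
by $S^c$, so the Cheeger inequality applies with $h=1/100$.
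Since $P$ is positive semidefinite, the norm bound follows.
\end{proof}

\begin{proposition}[Two-sided Gaussian coupling]\label{prop:coupling}
For every $\delta\geq1$, there are a number
$0<\tau\leq C_0\sigma_0\sqrt{\log(2\delta)}$, random vectors $Y,Y'$ of law
$\nu$, and standard Gaussian vectors $G,G'$ with the following properties.
The vector $G$ is independent of $Y$, the vector $G'$ is independent of $Y'$,
\begin{equation}\label{eq:coupling}
 Y+\tau G=Y'+\tau G',
\end{equation}
and every centered $\phi\in L^2(\nu)$ satisfies
\begin{equation}\label{eq:decorrelation}
 \bigl\|\E[\phi(Y')\mid Y]\bigr\|_{L^2}
 \leq\frac1{2\delta}\|\phi\|_{L^2(\nu)}.
\end{equation}
\end{proposition}
\begin{proof}
Put $T=\lceil10^5\log(2\delta)\rceil$ and $\tau=s\sqrt T$.
Start from $Y_0\sim\nu$. For $1\leq t\leq T$, let $Z_t=Y_{t-1}+sG_t$, with
$G_t$ independent of the past, and draw $Y_t$ from $\nu_{Z_t}$.
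The law of $(Y_0,Z_1,Y_1,\ldots,Z_T,Y_T)$ is
\[
 \prod_{t=0}^T\nu(dy_t)\prod_{t=1}^T
 \frac{\varphi(z_t-y_{t-1})\,\varphi(z_t-y_t)}{(\varphi*\nu)(z_t)}\,dz_t,
\]
which is invariant under reversal of the sequence. The vectors
$G'_t=(Z_t-Y_t)/s$ are therefore independent standard Gaussian vectors,
jointly independent of $Y_T$.

Summing the identities $Y_{t-1}+sG_t=Y_t+sG'_t$ gives \eqref{eq:coupling}
with
\[
 Y=Y_0,\quad Y'=Y_T,\quad
 G=T^{-1/2}\sum_tG_t,\quad G'=T^{-1/2}\sum_tG'_t.
\]
Finally, $\E[\phi(Y_T)\mid Y_0]=P^T\phi(Y_0)$, so Lemma~\ref{lem:gap} gives
\eqref{eq:decorrelation}.
\end{proof}

\section{Multilevel tail control for polynomials}\label{sec:polynomials}

\subsection{Gaussian chaos norms}

Let $(V,\|\cdot\|)$ be a finite-dimensional real normed space. Write
$\delta_V$ for the least $\delta\geq1$ such that some Hilbert norm
$\|\cdot\|_0$ satisfies $\|\cdot\|_0\leq\|\cdot\|\leq\delta\|\cdot\|_0$.
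For $V\neq\{0\}$, John's theorem gives $\delta_V\leq\sqrt{\dim V}$.
For a $V$-valued variable $W$, put $\|W\|_{L^p}=(\E\|W\|^p)^{1/p}$.

\begin{definition}[Chaos norm]
Let $\LL_k$ be the space of $k$-linear maps from $(\R^n)^k$ to $V$, with
$\LL_0=V$. For $A\in\LL_k$ and $p\geq2$, set
\[
 \|A\|_{(p)}=\|A(G_1,\ldots,G_k)\|_{L^p}.
\]
\end{definition}

We recall three standard facts; see \cite{Kwapien,KW,dlPG}.
The Gaussian Kahane--Khintchine inequality, applied in each variable, gives
\begin{equation}\label{eq:kahane}
 \forall\,2\leq p'\leq p:\qquad
 \|A\|_{(p')}\leq\|A\|_{(p)}
 \leq\Bigl(\frac{p-1}{p'-1}\Bigr)^{k/2}\|A\|_{(p')}.
\end{equation}
Next, a standard real Gaussian variable has $L^p$ norm at least $\sqrt p/2$.
Conditioning on the variables $\langle G_l,h\rangle$ therefore gives
\begin{equation}\label{eq:opnorm}
 \forall h\in\R^n:\qquad
 \|A(h,\ldots,h)\|\leq\bigl(2|h|/\sqrt p\bigr)^k\|A\|_{(p)}.
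\end{equation}
Finally, define the $V$-valued Hermite polynomial
\[
 H[A](x)=\E A(x+\mathrm iG'',\ldots,x+\mathrm iG'').
\]
For $k\geq1$ and $G=k^{-1/2}(G_1+\cdots+G_k)$,
\begin{equation}\label{eq:hermite}
 H[A](G)=k^{k/2}\,\E[A(G_1,\ldots,G_k)\mid G].
\end{equation}
To check this, let $\theta=k^{-1/2}\sum_l\theta_l$ and compare the terms
that are linear in each $\theta_l\in\R^n$ in
\[
 \E\bigl[\mathrm e^{\sum_l\langle\theta_l,G_l\rangle}\mid G=x\bigr]
 =\mathrm e^{\sum_l|\theta_l|^2/2}\,
  \E\,\mathrm e^{\langle\theta,x+\mathrm iG''\rangle}.
\]
Since $k^{k/2}\leq k!$, identity \eqref{eq:hermite} implies
\begin{equation}\label{eq:hermitebound}
 \forall k\geq1:\qquad \E H[A](G)=0,\qquad
 \|H[A](G)\|_{L^p}\leq k!\,\|A\|_{(p)}.
\end{equation}

\subsection{Polynomials near the core}

\begin{lemma}[A Pisier-type inequality on the core]\label{lem:pisier}
Let $F:\R^n\to V$ be a polynomial and let
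$\tau\geq C_0\sigma_0\sqrt{\log(2\delta_V)}$. If $Y\sim\nu$ is independent of
$G_1,G_2,\ldots$, then
\begin{equation}\label{eq:pisier}
 \|F(Y)-\E F(Y)\|_{L^2}
 \leq2\sum_{j\geq1}\tau^j\,\|\D^jF(Y)(G_1,\ldots,G_j)\|_{L^2}.
\end{equation}
\end{lemma}
\begin{proof}
The right side increases with $\tau$. We may thus use the number $\tau$ and
the vectors of Proposition~\ref{prop:coupling} for $\delta=\delta_V$.
We may also assume $\E F(Y)=0$. Applying \eqref{eq:decorrelation} to the
coordinates of $F$ in an orthonormal basis for $\|\cdot\|_0$ gives
$\|\E[F(Y')\mid Y]\|_{L^2}\leq\frac12\|F(Y)\|_{L^2}$. Therefore
\begin{equation}\label{eq:absorb}
 \|F(Y)\|_{L^2}\leq2\,\bigl\|F(Y)-\E[F(Y')\mid Y]\bigr\|_{L^2}.
\end{equation}

Define the polynomial $\widetilde F(z)=\E F(z+\mathrm i\tau G'')$.
By Taylor's formula,
\[
 \widetilde F(y+\tau x)=F(y)+\sum_{j\geq1}\frac{\tau^j}{j!}H[\D^jF(y)](x).
\]
As $G$ is independent of $Y$, \eqref{eq:hermitebound} gives
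$F(Y)=\E[\widetilde F(Y+\tau G)\mid Y]$. Now replace $Y+\tau G$ by
$Y'+\tau G'$ and expand at $Y'$:
\[
 F(Y)-\E[F(Y')\mid Y]
 =\sum_{j\geq1}\frac{\tau^j}{j!}\,\E\bigl[H[\D^jF(Y')](G')\mid Y\bigr].
\]
Conditional expectation contracts the $L^2$ norm. Since $G'$ is independent
of $Y'$, the bound in \eqref{eq:hermitebound} applies conditionally on $Y'$.
Together with \eqref{eq:absorb}, this proves \eqref{eq:pisier}.
\end{proof}

We apply this lemma to every derivative, using chaos norms on the target
spaces. By \eqref{eq:opnorm}, these norms control a polynomial on a whole
ball. By \eqref{eq:kahane}, their distance to a Hilbert norm is bounded
independently of $n$.

\begin{proposition}[Tail bound centered on the core]\label{prop:coretail}
Let $f:\R^n\to V$ be a polynomial of degree at most $d$, and put
$A_k=\int\D^kf\,d\nu$. Suppose that $p\geq2$, $u\in(0,1)$ and $\tau$ satisfy
\begin{equation}\label{eq:admissible}
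 \tau\geq C_0\sigma_0\sqrt{\log(2\delta_V)+d\log(p-1)},\qquad
 \tau\geq2q(u)/\sqrt p.
\end{equation}
Then
\begin{equation}\label{eq:coretail}
 \PP\Bigl(\|f(X)-A_0\|>2\sum_{k=1}^d(3\tau)^k\|A_k\|_{(p)}\Bigr)\leq u.
\end{equation}
\end{proposition}
\begin{proof}
For $0\leq k\leq d$, write
\[
 a_k=\|A_k\|_{(p)},\qquad
 v_k=\Bigl(\int\|\D^kf-A_k\|_{(p)}^2\,d\nu\Bigr)^{1/2},
\]
and let $s_k=\sum_{l=k}^d\tau^l(v_l+a_l)$, with $s_{d+1}=0$.

The norm $\|\cdot\|_{(2)}$ built from $\|\cdot\|_0$ is a Hilbert norm on
$\LL_k$. By \eqref{eq:kahane}, the space $(\LL_k,\|\cdot\|_{(p)})$ is thus at
distance at most $\delta_V(p-1)^{k/2}$ from a Hilbert space.
Lemma~\ref{lem:pisier} applies to $F=\D^kf$ with values in this space.
Bounding the $L^2$ norm in the new Gaussian vectors by the $L^p$ norm, we get
$\tau^kv_k\leq2s_{k+1}$. Hence $s_k\leq3s_{k+1}+\tau^ka_k$, and
\begin{equation}\label{eq:recursion}
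 v_0+s_1\leq3s_1\leq\Sigma:=\sum_{k=1}^d(3\tau)^ka_k.
\end{equation}

By Taylor's formula, \eqref{eq:opnorm} and the second condition in
\eqref{eq:admissible},
\[
 \begin{aligned}
 w(y)&:=\sup_{|h|\leq q(u)}\|f(y+h)-A_0\|\\
 &\leq\|f(y)-A_0\|+\sum_{k=1}^d\tau^k\|\D^kf(y)\|_{(p)}.
 \end{aligned}
\]
So $\|w\|_{L^2(\nu)}\leq\Sigma$ by \eqref{eq:recursion}. The closed set
$S=\{w\leq2\Sigma\}$ has $\nu(S)\geq3/4$, and hence $\mu(S)>1/2$.
By Lemma~\ref{lem:separation}, $\dist(X,S)\leq q(u)$ with probability at
least $1-u$. On this event $\|f(X)-A_0\|\leq2\Sigma$.
\end{proof}

\subsection{Tail profiles of polynomial observations}

The core is not explicit. We now replace its means by quantities defined
directly from the law of $X$.

\begin{definition}[Median and mean settings]\label{def:settings}
Let $f:\R^n\to V$ be a polynomial of degree at most $d$, and let $p\geq2$.
In the \emph{median setting}, put $\sigma=\sigma_0$ and
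\begin{equation}\label{eq:mediannorm}
 M_k(p)=\sup\bigl\{|m|:\ \ell\in\mathcal F_k,\
        m\text{ is a median of }\ell(\D^kf(X))\bigr\},
\end{equation}
where $\mathcal F_k$ is the dual unit ball of $(\LL_k,\|\cdot\|_{(p)})$.
In the \emph{mean setting}, assume $q\in L^d(0,1)$ and put
\[
 \sigma=\|q\|_{L^d},\qquad M_k(p)=\|\E\D^kf(X)\|_{(p)}.
\]
\end{definition}

We shall use the following elementary observation. If $\theta$ is
nonincreasing and $\PP(W>\theta(u))\leq u$ for all $u\in(0,1)$, then $W$ is
stochastically dominated by $\theta(U)$, with $U$ uniform on $(0,1)$.
In the mean setting, the coordinates of $X-X'$, and hence those of $X$,
therefore belong to $L^d$. In both settings, $\sigma_0\leq100\sigma$.

\begin{theorem}[Polynomial tail control]\label{thm:main}
Let $X$ have profile $q$, let $V$ be a finite-dimensional normed space, and
let $f:\R^n\to V$ be a polynomial of degree at most $d$. In either setting of
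Definition~\ref{def:settings}, there is $b\in V$ such that, for all
$u\in(0,1)$ and $p\geq2$,
\begin{equation}\label{eq:main}
 \PP\Bigl(\|f(X)-b\|>\sum_{k=1}^d(C\tau)^kM_k(p)\Bigr)\leq u,
\end{equation}
where
\begin{equation}\label{eq:tau}
 \tau=\sigma\sqrt{\log(2\delta_V)+d\log(p-1)}+\frac{q(u)}{\sqrt p}.
\end{equation}
In the mean setting one can take $b=\E f(X)$.
\end{theorem}

The proof gives a little more. For $\kappa\geq1$, call a set $\mathcal F$ of
linear forms on $\LL_k$ \emph{$\kappa$-norming} if
\[
 \forall A\in\LL_k:\qquad
 \kappa^{-1}\|A\|_{(p)}\leq\sup_{\ell\in\mathcal F}|\ell(A)|\leq\|A\|_{(p)}.
\]
The sets $\mathcal F_k$ in \eqref{eq:mediannorm} may be replaced by any
$\kappa$-norming sets, provided that $C$ is replaced by $C\kappa^2$.

\begin{lemma}[Change of center]\label{lem:center}
Let $A_k=\int\D^kf\,d\nu$ and $a_k=\|A_k\|_{(p)}$. Let $0\leq k\leq d$, and
let $\ell$ be a linear form on $\LL_k$ with $|\ell|\leq\|\cdot\|_{(p)}$.
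If $m$ is a median or the mean of $\ell(\D^kf(X))$, according to the setting,
then
\[
 |m-\ell(A_k)|\leq\sum_{j=1}^{d-k}(C_1\sigma)^ja_{k+j}.
\]
\end{lemma}
\begin{proof}
Consider the real polynomial $\phi=\ell\circ\D^kf$. The form
$\int\D^j\phi\,d\nu$ maps $(h_1,\ldots,h_j)$ to
$\ell(A_{k+j}(\,\cdot\,,h_1,\ldots,h_j))$, so its norm $\|\cdot\|_{(2)}$ is at
most $a_{k+j}$. Apply Proposition~\ref{prop:coretail} to $\phi$ at level $v$,
with exponent $2$ and parameter $C_0\sigma_0+2q(v)$:
\[
 \PP\Bigl(|\phi(X)-\ell(A_k)|>
 2\sum_{j=1}^{d-k}\bigl(3C_0\sigma_0+6q(v)\bigr)^ja_{k+j}\Bigr)\leq v.
\]
For a median, take $v=1/100$. For the mean, integrate the threshold over
$v\in(0,1)$ and use $\|q\|_{L^j}\leq\sigma$ and $\sigma_0\leq100\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat $\kappa$-norming sets, with $\kappa=1$ in the mean setting.
Put $\tau_1=C_2\kappa\tau$. For a sufficiently large universal $C_2$, the
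number $\tau_1$ satisfies \eqref{eq:admissible} and
$\tau_1\geq\kappa C_1\sigma$. Let $\Sigma=\sum_{k=1}^d(3\tau_1)^ka_k$, which
is finite. Proposition~\ref{prop:coretail} gives
$\PP(\|f(X)-A_0\|>2\Sigma)\leq u$.

Taking the supremum over $\ell\in\mathcal F_k$ in Lemma~\ref{lem:center}
yields
\[
 a_k\leq\kappa M_k(p)+\kappa\sum_{j=1}^{d-k}(C_1\sigma)^ja_{k+j}.
\]
Multiply by $(3\tau_1)^k$ and sum over $k\geq1$. Since
$\kappa\sum_{j\geq1}(3\kappa)^{-j}\leq1/2$, the last terms contribute at most
$\Sigma/2$. Thus
\[
 3\Sigma\leq6\kappa\sum_{k=1}^d(3\tau_1)^kM_k(p)
 \leq\sum_{k=1}^d(18C_2\kappa^2\tau)^kM_k(p).
\]
This proves \eqref{eq:main} with $b=A_0$. In the mean setting,
Lemma~\ref{lem:center} with $k=0$ gives $\|\E f(X)-A_0\|\leq\Sigma$, so the
same threshold works for $b=\E f(X)$.
\end{proof}

For a Hilbert space $V$, the choice $p=2$ leaves no logarithm. In the mean
setting it gives
\[
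 \PP\Bigl(\|f(X)-\E f(X)\|>
 \sum_{k=1}^dC^k\bigl(\sigma+q(u)\bigr)^k\|\E\D^kf(X)\|_{\mathrm{HS}}\Bigr)
 \leq u.
\]
Larger values of $p$ attach the high powers of $q(u)$ to smaller norms.

\subsection{Real polynomials}\label{subsec:real}

Identify a real $k$-linear form $A$ with its array of coefficients.
For $J\in\mathcal P_k$, let $\mathcal X_J$ be the set of tensors
$\bigotimes_{I\in J}x_I$, where each $x_I\in(\R^n)^{\otimes I}$ has Euclidean
norm at most one. The partition norms are
\[
 \|A\|_J=\sup_{x\in\mathcal X_J}\langle A,x\rangle.
\]
Lata\l a's theorem \cite[Theorem~1]{Latala} states that, for
$1\leq k\leq d$ and $p\geq2$,
\begin{equation}\label{eq:latala}
 c_d\sum_{J\in\mathcal P_k}p^{|J|/2}\|A\|_J
 \leq\|A\|_{(p)}
 \leq C_d\sum_{J\in\mathcal P_k}p^{|J|/2}\|A\|_J.
\end{equation}
In the mean setting, put $M_J=\|\E\D^kf(X)\|_J$. In the median setting, put
\[
 M_J=\sup\bigl\{|m|:\ x\in\mathcal X_J,\
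       m\text{ is a median of }\langle\D^kf(X),x\rangle\bigr\}.
\]

\begin{corollary}[Multilevel concentration for any profile]
\label{cor:multilevel}
Let $X$ have profile $q$ and let $f$ be a real polynomial of degree at most
$d$. In either setting of Definition~\ref{def:settings}, let $m$ be a median
or the mean of $f(X)$, respectively. For $0<u<1/2$, put
\[
 r=\max\{q(u),\sigma\},\qquad\lambda=\sigma\sqrt{\log(\mathrm er/\sigma)}.
\]
Then
\begin{equation}\label{eq:multilevel}
 \PP\Bigl(|f(X)-m|>C_d\sum_{k=1}^d\sum_{J\in\mathcal P_k}
        r^{|J|}\lambda^{k-|J|}M_J\Bigr)\leq u.
\end{equation}
\end{corollary}
\begin{proof}
We have $\sigma\leq\lambda\leq r$. Take $p=2r^2/\lambda^2$, so that
$2\leq p\leq2r^2/\sigma^2$. Then \eqref{eq:tau} gives
$\tau\leq C\sqrt d\,\lambda$, and therefore
\[
 \forall J\in\mathcal P_k:\qquad
 \tau^kp^{|J|/2}\leq C_d\,r^{|J|}\lambda^{k-|J|}.
\]
In the mean setting, combine this with \eqref{eq:main} and
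\eqref{eq:latala}.

In the median setting, use the forms
$A\mapsto c_dp^{|J|/2}\langle A,x\rangle$, for $J\in\mathcal P_k$ and
$x\in\mathcal X_J$. By \eqref{eq:latala}, they are $\kappa$-norming with
$\kappa$ depending only on $d$. For this set, \eqref{eq:mediannorm} equals
$c_d\max_Jp^{|J|/2}M_J$. This proves \eqref{eq:multilevel} with some center
$b$. Since $u<1/2$, the distance $|m-b|$ is at most the threshold, and it
remains to double the constant.
\end{proof}

\begin{example}[Cubic forms with power tails]
Let $X$ be centered, with uncorrelated coordinates and profile
$q(u)=u^{-\alpha}$, where $0<\alpha<1/3$. Let
$f(x)=\sum a_{ijk}x_ix_jx_k$, where $a$ is symmetric and vanishes whenever
two indices coincide. Then $\E\D f(X)=0$ and $\E\D^2f(X)=0$.
For $u<1/2$, with probability at least $1-u$,
\[
 \begin{aligned}
 |f(X)-\E f(X)|\leq C(\alpha)\Bigl(
 &u^{-\alpha}\log(1/u)\,\|a\|_{\{1,2,3\}}\\
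 &+u^{-2\alpha}\sqrt{\log(1/u)}\,\|a\|_{\{1\}\{2,3\}}
  +u^{-3\alpha}\|a\|_{\{1\}\{2\}\{3\}}\Bigr).
 \end{aligned}
\]
\end{example}

\subsection{Sharpness results}

The next proposition shows that every power of the profile in
\eqref{eq:multilevel} is needed. The polynomial and the level are fixed, and
the law may depend on them. The proof is in \ref{app:sharp}.

\begin{proposition}[Lower bound for a prescribed profile]\label{prop:sharp}
Let $q$ be nonincreasing, with $q(v)\geq2\sqrt{\log(4/v)}$ on $(0,1)$.
Let $f:\R^n\to V$ be a polynomial of degree at most $d$, let $0<u<1/2$, and
put $p=q(u)^2$. There is a random vector $X$ with profile $3q$ such that, in
the median setting,
\begin{equation}\label{eq:sharp}
 \forall b\in V:\qquad
 \PP\Bigl(\|f(X)-b\|\geq c_d\sum_{k=1}^dM_k(p)\Bigr)\geq c_du.
\end{equation}
For real $f$, the sum may be replaced by
$\sum_{k=1}^d\sum_{J\in\mathcal P_k}q(u)^{|J|}M_J$.
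\end{proposition}

For this vector and this $p$, the second term of \eqref{eq:tau} equals $3$.
If $q(1/100)$ is of order one, the thresholds in \eqref{eq:main} and
\eqref{eq:sharp} thus differ only by constants depending on $d$ and by the
logarithms in \eqref{eq:tau}. The first of these logarithms cannot be
improved.

\begin{example}[Dependence on the target space]\label{ex:exponential}
Let $X$ have independent coordinates with density $\mathrm e^{-|x|}/2$.
It satisfies a dimension-free Poincar\'e inequality, so it has the profile
$q(u)=C\log(2/u)$ \cite{Ledoux}. Let $f$ be the identity map into
$V=\ell_\infty^n$, with $n\geq2$. Then $\delta_V=\sqrt n$ and
$M_1(2)\leq C\sqrt{\log n}$. On the other hand,
\[
 \forall b\in V:\qquad
 \PP(\|X-b\|_\infty\leq\log n)\leq(1-1/n)^n<1/2.
\]
At $u=1/2$ and $p=2$, inequality \eqref{eq:main} therefore requires
$\tau\geq c\sqrt{\log(2\delta_V)}$.
\end{example}

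\section{Independent blocks and Hardy tail profiles}\label{sec:blocks}

Theorem~\ref{thm:main} holds for every norm. We use this to turn it into a
comparison in convex order, which passes to independent blocks without
further loss. For integrable random vectors, write $W\preceq W'$ if
$\E\Psi(W)\leq\E\Psi(W')$ for every real convex function $\Psi$. The
expectations may equal $+\infty$.

\subsection{Convex domination of one block}

Suppose that $q\in L^d(0,1)$. Let $\mathrm{Sym}^k$ be the space of symmetric
tensors in $(\R^n)^{\otimes k}$, and let $\Pi$ be the orthogonal projection
onto it. The map $\phi\mapsto(\E\D^k\phi(X))_{0\leq k\leq d}$ is triangular
with respect to the degree, and is a linear bijection from the real
polynomials of degree at most $d$ onto $\bigoplus_{k\leq d}\mathrm{Sym}^k$.
Its inverse defines polynomials $\AP_k:\R^n\to\mathrm{Sym}^k$ through
\begin{equation}\label{eq:appell}
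 \phi(x)=\sum_{k=0}^d\langle\E\D^k\phi(X),\AP_k(x)\rangle.
\end{equation}
Up to factorials, these are the Appell polynomials of $X$. By construction,
$\AP_0=1$, $\E\D^j\AP_k(X)=0$ for $j\neq k$, and
\[
 \E\D^k\AP_k(X)(h_1,\ldots,h_k)=\Pi(h_1\otimes\cdots\otimes h_k).
\]

\begin{proposition}[Domination by a Gaussian scale mixture]
\label{prop:oneblock}
Let $X\in\R^n$ have profile $q\in L^d(0,1)$. Put
$R=q(U)+\|q\|_{L^d}\sqrt{\log(2n)}$, with $U$ uniform on $(0,1)$ and
independent of $G_1,\ldots,G_d$. Then
\[
 \forall k\in\{1,\ldots,d\}:\qquad
 \AP_k(X)\preceq C_dR^k\,\Pi(G_1\otimes\cdots\otimes G_k).
\]
\end{proposition}
For $d=1$, this reads $X-\E X\preceq CRG$.
\begin{proof}
Write $W=\AP_k(X)$ and $\mathbf G=\Pi(G_1\otimes\cdots\otimes G_k)$.
Let $\|\cdot\|$ be a nonzero seminorm on $\mathrm{Sym}^k$. The associated
quotient space $V$ has $\delta_V\leq n^{k/2}$. Apply Theorem~\ref{thm:main}
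to $\AP_k$, in the mean setting and with $p=2$. Only the term of order $k$
remains, so $\|W\|$ is stochastically dominated by
$C_dR^k\|\mathbf G\|_{L^2}$.

By \eqref{eq:kahane} and the Paley--Zygmund inequality,
$\PP(2\|\mathbf G\|\geq\|\mathbf G\|_{L^2})\geq\eta$, where
$\eta=9^{-d}/2$. Independence of $R$ and $\mathbf G$ gives
\begin{equation}\label{eq:strongdomination}
 \PP(\|W\|>1)\leq\eta^{-1}\,\PP(\|2C_dR^k\mathbf G\|>1).
\end{equation}
This also holds for the zero seminorm.

Let $\Psi$ be even and convex, with $\Psi(0)=0$. Then $\Psi\geq0$, and each
set $\{\Psi\leq t\}$, $t>0$, is the closed unit ball of a seminorm.
Integrating \eqref{eq:strongdomination} over $t$ and using convexity gives
\[
 \E\Psi(W)\leq\eta^{-1}\E\Psi(2C_dR^k\mathbf G)
 \leq\E\Psi(2\eta^{-1}C_dR^k\mathbf G).
\]
The inequality between the outer terms persists if a constant is added to
$\Psi$.

Now let $\Psi$ be any convex function, with even part $\Psi_0$, and let $W'$
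be an independent copy of $W$. Since $W$ is centered,
\[
 \E\Psi(W)\leq\E\Psi(W-W')=\E\Psi_0(W-W')\leq\E\Psi_0(2W).
\]
The even case bounds the last term by $\E\Psi_0(4\eta^{-1}C_dR^k\mathbf G)$.
As $R^k\mathbf G$ has a symmetric law, $\Psi_0$ can be replaced by $\Psi$
there.
\end{proof}

\subsection{Aggregation of independent blocks}

For a real integrable variable $W$ and $0<u<1$, the expected shortfall is
\begin{equation}\label{eq:shortfall}
 \HH(\TT[W])(u)=\frac1u\int_0^u\TT[W](v)\,dv
 =\min_{a\in\R}\Bigl\{a+\frac1u\E(W-a)_+\Bigr\};
\end{equation}
see \cite{RU} and \cite[Lemma~2.4]{Louart}. It is monotone, positively
homogeneous and subadditive in $W$.

\begin{theorem}[Polynomials of independent concentrated blocks]
\label{thm:blocks}
Let $X_i\in\R^{n_i}$, $1\leq i\leq N$, be independent, with profiles
$q_i\in L^d(0,1)$, and put $X=(X_1,\ldots,X_N)$. Let $R$ multiply the $i$th
block by
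\[
 R_i=q_i(U_i)+\|q_i\|_{L^d}\sqrt{\log(2n_i)},
\]
where the $U_i$ are uniform on $(0,1)$ and independent of each other and of
$G_1,\ldots,G_d$. Let $f$ be a polynomial of degree at most $d$ with values
in a finite-dimensional normed space $V$, and set
\[
 Z_k=(\E\D^kf(X))(RG_1,\ldots,RG_k).
\]
Then every convex function $\Psi:V\to\R$ satisfies
\begin{equation}\label{eq:blocksconvex}
 \E\Psi\bigl(f(X)-\E f(X)\bigr)\leq\max_{1\leq k\leq d}\E\Psi(C_dZ_k).
\end{equation}
Moreover, for every $u\in(0,1)$,
\begin{equation}\label{eq:blockshardy}
 \HH\bigl(\TT[\|f(X)-\E f(X)\|]\bigr)(u)
 \leq C_d\sum_{k=1}^d\HH\bigl(\TT[\|Z_k\|]\bigr)(u).
\end{equation}
\end{theorem}

The constant does not depend on $N$, $V$ or $u$. Example~\ref{ex:exponential}
shows that the term $\sqrt{\log(2n_i)}$ is needed, already for $N=d=1$.
The proof uses the usual random coloring and sign-averaging devices of
decoupling theory \cite{dlPG}.

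\begin{proof}
Regard $B_k=\E\D^kf(X)$ as a symmetric linear map on tensors of order $k$.
Let $W_{i,k}$ be the $k$th Appell tensor of $X_i$, evaluated at $X_i$ and
placed in the coordinates of the $i$th block. Apply \eqref{eq:appell} in each
block, use independence, and group the terms by the number $m$ of blocks
involved:
\begin{equation}\label{eq:blockexpansion}
 f(X)-\E f(X)=\sum_{m=1}^d\frac1{m!}
 \sum_{\substack{k_1,\ldots,k_m\geq1\\k_1+\cdots+k_m\leq d}}
 S(k_1,\ldots,k_m),
\end{equation}
where, with $k=k_1+\cdots+k_m$,
\[
 S(k_1,\ldots,k_m)=\sum_{i_1,\ldots,i_m\text{ distinct}}
 B_k(W_{i_1,k_1}\otimes\cdots\otimes W_{i_m,k_m}).
\]
Fix $k_1,\ldots,k_m$ and denote this sum by $S$. We claim that
\begin{equation}\label{eq:termwise}
 S\preceq C_dZ_k.
\end{equation}

For a coloring $\chi:\{1,\ldots,N\}\to\{1,\ldots,m\}$, let $S_\chi$ be the
part of $S$ in which $\chi(i_a)=a$ for all $a$. Then $S$ is the average of
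$m^mS_\chi$ over all colorings. By convexity, it suffices to prove
$S_\chi\preceq C_dZ_k$ for each $\chi$.

Split $\{1,\ldots,k\}$ into consecutive intervals $I_1,\ldots,I_m$ of sizes
$k_1,\ldots,k_m$, and let $G_{l,i}$ be the $i$th block of $G_l$.
The sum $S_\chi$ is affine in each of the independent tensors
$W_{i,k_{\chi(i)}}$. Replace them one at a time using
Proposition~\ref{prop:oneblock}. The projection $\Pi$ can be dropped because
$B_k$ is symmetric. Each summand contains only $m\leq d$ of these tensors, so
we obtain $S_\chi\preceq C_dS'_\chi$, where
\[
 S'_\chi=\sum_{\chi(i_1)=1,\ldots,\chi(i_m)=m}
 B_k\Bigl(\bigotimes_{a=1}^m\bigotimes_{l\in I_a}R_{i_a}G_{l,i_a}\Bigr).
\]

Independently for each $i$, and independently of the other variables, choose
signs $(\varepsilon_{l,i})_{1\leq l\leq k}$ uniformly subject to
$\prod_{l\in I_{\chi(i)}}\varepsilon_{l,i}=1$. For a set $L$ of indices,
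$\E\prod_{l\in L}\varepsilon_{l,i}$ equals one if $L$ is empty or equal to
$I_{\chi(i)}$, and zero otherwise. Hence
\[
 S'_\chi=\E_\varepsilon\sum_{j_1,\ldots,j_k}
 B_k\Bigl(\bigotimes_{l=1}^kR_{j_l}\varepsilon_{l,j_l}G_{l,j_l}\Bigr).
\]
For fixed signs, the sum on the right has the law of $Z_k$. Jensen's
inequality gives $S'_\chi\preceq Z_k$, which proves \eqref{eq:termwise}.

Since $Z_k$ is centered, $tZ_k\preceq t'Z_k$ for $0\leq t\leq t'$, so
constants may be enlarged freely. The number of terms in
\eqref{eq:blockexpansion} depends only on $d$. Thus convexity and
\eqref{eq:termwise} give \eqref{eq:blocksconvex}.

Finally, test \eqref{eq:termwise} on the functions $(\|\cdot\|-a)_+$.
By \eqref{eq:shortfall}, this gives
$\HH(\TT[\|S\|])\leq C_d\HH(\TT[\|Z_k\|])$. The triangle inequality and
subadditivity then prove \eqref{eq:blockshardy}.
\end{proof}

\subsection{Application to random matrices and feed-forward networks}

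A union bound over a net evaluates the profile at an exponentially small
level, which is ineffective for power tails. The degree one case of
Theorem~\ref{thm:main} avoids this.

\begin{proposition}[Arbitrary norms]\label{prop:norms}
Let $X$ have profile $q$, and let $V=(\R^n,\|\cdot\|)$ with
$\|\cdot\|\leq\Lambda|\cdot|$. There is $b\in\R^n$ such that, for every
$u\in(0,1)$,
\[
 \PP\Bigl(\|X-b\|>C\sigma_0\sqrt{\log(2\delta_V)}\,\|G\|_{L^2}
                  +\Lambda q(u)\Bigr)\leq u.
\]
If $X$ and $-X$ have the same law, one can take $b=0$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:main} to the identity map, in the median setting, with
$p=2$ and level $1/100$. Here $M_1(2)=\|G\|_{L^2}$. We obtain
$\PP(\|X-b\|\leq t)\geq0.99$ for
$t=C\sigma_0\sqrt{\log(2\delta_V)}\,\|G\|_{L^2}$.
In the symmetric case, $\|X-b\|\leq t$ and $\|X+b\|\leq t$ hold together with
probability at least $0.98$, and then $\|X\|\leq t$.
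In each case, apply Lemma~\ref{lem:separation} to the resulting ball of $V$.
\end{proof}

\begin{example}[Weights and features of a heavy-tailed network]
In \cite[Proposition~3.9]{Louart}, the data and the weight matrices
$W_\ell\in\R^{p_\ell\times p_{\ell-1}}$ have a joint profile $q_\Delta$, which
we take to be positive. The bound there depends on medians $m_\ell$ of
$\|W_\ell\|_{\mathrm{op}}/\sqrt{p_\ell+p_{\ell-1}}$, which remain free
parameters in the power-tail example.

Each $W_\ell$ inherits the profile $q_\Delta$. For the operator norm,
$\Lambda=1$, $\delta_V\leq\sqrt{\min\{p_\ell,p_{\ell-1}\}}$ and
$\|G\|_{L^2}\leq C\sqrt{p_\ell+p_{\ell-1}}$. If $W_\ell$ and $-W_\ell$ have
the same law, Proposition~\ref{prop:norms} at $u=1/100$ therefore gives
\[
 m_\ell\leq C\,q_\Delta(1/100)\sqrt{\log(2\min\{p_\ell,p_{\ell-1}\})},
\]
however fast $q_\Delta$ grows at zero.

More generally, let $\Phi(Z)$ be a Euclidean output satisfying the hypotheses
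of \cite[Theorem~3.6]{Louart}, with a positive input profile $q_\Delta$ and
positive control profiles $q_i$. That theorem shows that the geometric Hardy
average
\[
 q(u)=\exp\Bigl(\frac3u\int_0^{u/3}
        \log\Bigl(q_\Delta(v)\prod_iq_i(v)\Bigr)\,dv\Bigr)
\]
is a profile of $\Phi(Z)$. Theorem~\ref{thm:main} and
Corollary~\ref{cor:multilevel} then apply to every polynomial statistic of
this output.
\end{example}

\appendix
\section{Proof of the lower bound}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In this proof, put $A_k=\E\D^kf(G)$, so that the Hermite expansion of $f$ is
$\sum_{k=0}^dH[A_k]/k!$. Let $\Sigma_t=\sum_{k=1}^d\|A_k\|_{(t)}$.
We first recall why, for all $b\in V$ and $t\geq2$,
\begin{equation}\label{eq:gaussianequivalence}
 c_d\bigl(\|A_0-b\|+\Sigma_t\bigr)\leq\|f(G)-b\|_{L^t}
 \leq\|A_0-b\|+\Sigma_t.
\end{equation}
The upper bound follows from \eqref{eq:hermitebound}. For $0\leq\rho\leq1$,
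Mehler's formula and Jensen's inequality give
\[
 \Bigl\|A_0-b+\sum_{k=1}^d\frac{\rho^k}{k!}H[A_k](G)\Bigr\|_{L^t}
 \leq\|f(G)-b\|_{L^t}.
\]
Interpolation at $d+1$ values of $\rho$ bounds the $L^t$ norm of each
coefficient by $C_d\|f(G)-b\|_{L^t}$. The lower bound in
\eqref{eq:gaussianequivalence} then follows by polarization with independent
signs:
\[
 A_k(G_1,\ldots,G_k)=\frac{k^{k/2}}{k!}\,
 \E_\varepsilon\Bigl[\varepsilon_1\cdots\varepsilon_k\,
 H[A_k]\Bigl(k^{-1/2}\sum_l\varepsilon_lG_l\Bigr)\Bigr].
\]
By \eqref{eq:gaussianequivalence} and \eqref{eq:kahane}, the $L^{2t}$ norm of
$f(G)-b$ is at most $C_d$ times its $L^t$ norm. The Paley--Zygmund inequality
provides $K\geq1$, depending only on $d$, such that
\begin{equation}\label{eq:paleyzygmund}
 \PP\bigl(2\|f(G)-b\|\geq\|f(G)-b\|_{L^t}\bigr)\geq\mathrm e^{-Kt}.
\end{equation}

\emph{Construction.}
Put $r=q(u)$, so that $p=r^2>2$. Let $t=\max\{2,p/(2K)\}$ and
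\[
 \theta=\tfrac12\|f(G)-A_0\|_{L^t},\qquad
 S=\{x:\|f(x)-A_0\|\geq\theta\}.
\]
By \eqref{eq:gaussianequivalence} and \eqref{eq:kahane},
$\theta\geq c_d\Sigma_p$. If $t=2$, then \eqref{eq:paleyzygmund} gives
$\PP(G\in S)\geq\mathrm e^{-2K}$. Otherwise it gives
$\PP(G\in S)\geq\mathrm e^{-r^2/2}$, and Gaussian isoperimetry
\cite{Ledoux} yields $\PP(\dist(G,S)\leq r)\geq1/2$. In both cases
$\PP(\dist(G,S)\leq r)\geq c_d$.

Let $\mathcal E$ be an event of probability $u/4$, independent of $G$.
On $\mathcal E\cap\{\dist(G,S)\leq r\}$, let $X$ be a measurably chosen
nearest point to $G$ in the closed set $S$. Elsewhere let $X=G$. Then
\[
 |X-G|\leq r,\qquad\PP(X\neq G)\leq u/4,\qquad\PP(X\in S)\geq c_du.
\]

\emph{The profile.}
Let $(X',G')$ be an independent copy of $(X,G)$ and let $g$ be $1$-Lipschitz.
Gaussian concentration gives
\[
 \PP\bigl(|g(G)-g(G')|>q(v)\bigr)\leq2\mathrm e^{-q(v)^2/4}\leq v/2.
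\]
For $v\geq u$, the event $(X,X')\neq(G,G')$ adds probability at most $v/2$.
For $v<u$, the two displacements add at most $2r\leq2q(v)$ to the threshold.
Thus $3q$ is a profile of $X$.

\emph{The deviation.}
If $\|b-A_0\|\leq\theta/2$, then $\|f(X)-b\|\geq\theta/2$ on $\{X\in S\}$.
Otherwise $\|f(G)-b\|_{L^2}\geq\|A_0-b\|>\theta/2$. In that case
\eqref{eq:paleyzygmund} with exponent $2$ and the independence of
$\mathcal E$ give $\PP(\|f(X)-b\|\geq\theta/4)\geq\mathrm e^{-2K}/2$.
Hence, for every $b$,
\[
 \PP\bigl(\|f(X)-b\|\geq c_d\Sigma_p\bigr)\geq c_du.
\]

It remains to compare $\Sigma_p$ with the median quantities.
Let $k\geq1$, $\ell\in\mathcal F_k$ and $\phi=\ell\circ\D^kf$, and let $m$ be
a median of $\phi(X)$. Since $\PP(X\neq G)\leq1/8$, we have
$\PP(|\phi(G)|\geq|m|)\geq1/4$. The upper bound in
\eqref{eq:gaussianequivalence}, applied to $\phi$, gives
\[
 |m|\leq2\|\phi(G)\|_{L^2}\leq2\sum_{j=k}^d\|A_j\|_{(p)}\leq2\Sigma_p.
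\]
So $M_k(p)\leq2\Sigma_p$, which proves \eqref{eq:sharp}. For real $f$, the
lower bound in \eqref{eq:latala} gives $p^{|J|/2}M_J\leq C_dM_k(p)$ for every
$J\in\mathcal P_k$, and the last assertion follows.
\end{proof}

\end{document}
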